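\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Bipartite 0-1 quadratic programming with a distorted fixed rank cost matrix: hard and solvable cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The bipartite unconstrained 0-1 quadratic programming problem (BQP01) is polynomially solvable when its cost matrix has fixed rank $p$. We study how much of this result survives when each entry is multiplied by its own arbitrary factor from $[1,\kappa]$. For $p\ge3$ the problem becomes NP-hard for every $\kappa>1$, and for $p=2$ it is NP-hard for $\kappa\ge8$. This hardness is only weak. If the undistorted matrix is given, an exact optimum can be found in pseudo-polynomial time for all fixed $p$ and $\kappa$, with exponent $O(p^7\kappa\log^2(2p\kappa))$. Under the Exponential Time Hypothesis, the exponent of any pseudo-polynomial algorithm is $\Omega(p\kappa)$ when $p\ge2$. Under that hypothesis, the best exponent for each fixed $p\ge2$ is therefore linear in $\kappa$, up to a factor $\log^2\kappa$.
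\end{abstract}

\section{Introduction}

An instance of the \emph{bipartite unconstrained 0-1 quadratic programming problem} (BQP01) consists of a rational $m\times n$ matrix $Q=(q_{ij})$ and rational row vectors $c$ and $d$. The task is to
\begin{align*}
&\mbox{Maximize } f(x,y)=x^TQy+cx+dy\\
&\mbox{Subject to } x\in\{0,1\}^m,\ y\in\{0,1\}^n.
\end{align*}
It is NP-hard even if every entry of $Q$ is $1$ or $-1$~\cite{gv}.

Punnen, Sripratak and Karapetyan~\cite{psk} identified two kinds of structure in $Q$ that make BQP01 easy. The first is algebraic: if $Q$ has rank $p$, then $O(\binom mp2^pmnp)$ operations suffice. The second concerns signs: minimum cut computations solve the problem if $Q$ is non-negative outside $O(\log n)$ rows and columns. The second condition ignores the magnitudes of the entries, while an arbitrarily small change of magnitudes can destroy the first. We ask whether the fixed rank theorem can be made tolerant of such changes.

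Call $Q$ a \emph{$\kappa$-distortion} of a matrix $A=(a_{ij})$ if
\[
q_{ij}=\theta_{ij}a_{ij}\quad\mbox{with } 1\le\theta_{ij}\le\kappa\quad\mbox{for all } i,j.
\]
In the problem BQP01$(p,\kappa)$ we are given an instance of BQP01 together with a rational matrix $A$ of rank at most $p$ such that $Q$ is a $\kappa$-distortion of $A$. The vectors $c$ and $d$ are unrestricted. The case $\kappa=1$ is the fixed rank problem, and the case $p=1$ reduces to the non-negative problem. For $p\ge2$ and $\kappa>1$, neither method of~\cite{psk} applies in general. For example, BQP01$(2,2)$ includes all $2\times2$ block matrices with three blocks filled arbitrarily from $\{1,2\}$ and the fourth from $\{-1,-2\}$. It also includes the additively decomposable matrices of~\cite{psk} after each entry has been changed by up to a third of its value.

Other exact algorithms for low rank quadratic programs~\cite{afls,ffl,hcr} enumerate faces of a zonotope, and they too need the rank itself to be small. Replacing the objective by one of low rank gives approximation guarantees~\cite{st}. Sampling and weak regularity give approximation schemes for dense problems~\cite{akk,fk,ks}, but their running times are exponential in the reciprocal of the accuracy, so they do not give efficient exact algorithms. On the negative side, under the Exponential Time Hypothesis (ETH), several closely related zonotope problems need an exponent linear in the dimension; see~\cite{fghs} and the work reported there. These bounds concern exact rank. We know of no earlier study of exact optimization under entrywise distortion.

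We first show that polynomial solvability does not survive. BQP01$(3,\kappa)$ is NP-hard for every $\kappa>1$, even for $\kappa=1+2^{-n}$, and BQP01$(2,8)$ is NP-hard as well (Theorem~\ref{np}). These examples have entries of exponentially different sizes, and we show that large ratios are the only obstacle. If $W$ is the ratio of the largest to the smallest non-zero $|q_{ij}|$ and $L$ is the input length, then BQP01$(p,\kappa)$ can be solved exactly in time
\[
(2mnW)^{O(p^7\kappa\log^2(2p\kappa))}L^{O(1)}
\]
(Theorem~\ref{alg}). In particular, the block matrices above form a polynomially solvable case. The dependence on $\kappa$ is nearly the best possible: under ETH, an exponent $\Omega(p\kappa)$ is needed for $p\ge2$, even when all data are written in unary (Theorem~\ref{eth}). What is new in this lower bound is the factor $\kappa$, which is present already at rank two.

Several of our tools are standard. The algorithm is a spatial branching scheme, as is usual in bilinear programming~\cite{af}, and one of its steps branches on the linear forms that serve as parameters in~\cite{psk}. It also uses Auerbach's maximum volume bases, Maurey's sampling argument~\cite{pi} and exhaustive enumeration of samples~\cite{akk}. The ETH reduction uses a Chinese remainder encoding, a familiar device in fine-grained reductions (see, for example,~\cite{ch}).

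\section{Equivalent formulations}

We write $\one$ for an all-one vector, $J_k$ for the all-one matrix of order $k$, and $Q_j$, $A_j$ for the $j$th columns of $Q$, $A$. Absolute values and inequalities of vectors and matrices are entrywise.

Since $f$ is affine in each variable, its maximum over $[0,1]^m\times[0,1]^n$ equals the optimal value $f^*$ of BQP01, and a fractional point can be rounded to a 0-1 point that is no worse. The substitution $\xi=2x-\one$, $\zeta=2y-\one$ turns the \emph{cut version}, in which $\xi^TQ\zeta$ is maximized over $\pm1$ vectors, into a BQP01 with cost matrix $4Q$, up to an additive constant.

To \emph{complement} $x_i$ is to replace it by $1-x_i$. This negates row $i$ of $Q$ and changes the linear and constant terms. If row $i$ of $A$ is negated too, the rank and the distortion are preserved. The same holds for columns. A matrix of rank one can be made non-negative in this way, and non-negative instances are minimum cut problems~\cite{pr,psk}. This gives the first of two remarks.

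\begin{remark}
BQP01$(1,\kappa)$ is solvable in polynomial time for every $\kappa$.
\end{remark}

\begin{remark}\label{int}
Let $G$ be a $\kappa$-distortion of a matrix of rank at most $p$, and let $\phi_s,\psi_t$ be concave functions on the integers in $[-V,V]$. Maximizing
\[
\xi^TG\zeta+\sum_s\phi_s(\xi_s)+\sum_t\psi_t(\zeta_t)
\]
over integer vectors with entries in $[-V,V]$ is, up to an additive constant, an instance of BQP01$(p,\kappa)$ with cost matrix $G\otimes J_{2V}$.
\end{remark}

To see this, write $\xi_s+V$ as a sum of $2V$ binary variables, and give them the successive increments of $\phi_s$ as costs. The increments do not increase, so for a given sum it is best to select an initial segment. Treat $\zeta_t$ in the same way. The shifts by $V$ add only linear and constant terms.

\section{Hard cases}

\subsection{Cost matrix close to rank two or three}

Our examples consist of many blocks, each with two equally good states. The distortion cancels the influence of these states on the other blocks. This leaves exponentially many tied solutions, and a small perturbation then encodes a maximum cut problem.

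\begin{theorem}\label{np}
BQP01$(3,\kappa)$ is NP-hard for every fixed $\kappa>1$, and also for $\kappa=1+2^{-n}$. BQP01$(2,8)$ is NP-hard.
\end{theorem}

\begin{proof}
Take an instance of unweighted maximum cut on the vertices $1,\dots,N$. Suppose that $H$ and $H^{st}$ ($s\ne t$) are square integer matrices of the same order such that
\begin{enumerate}
\item[(a)] over $\pm1$ vectors, $\xi^TH\zeta$ is maximized exactly at $\xi=\zeta=\one$ and $\xi=\zeta=-\one$;
\item[(b)] all row and column sums of $H^{st}$ are zero.
\end{enumerate}
Let the positive integer $C$ bound the sum of the absolute entries of each $H^{st}$. Put $R=4CN^2$ and $\omega_s=R^{N+1-s}$. Form $Q$ from $N\times N$ blocks, where block $(s,s)$ is $\omega_s^2H$ and block $(s,t)$ is $\omega_s\omega_tH^{st}$. Then, for every edge $st$ with $s<t$, subtract $1$ from the upper left entry of block $(s,t)$. We call the resulting terms of $\xi^TQ\zeta$ the edge terms.

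In a solution of the cut version, call $s$ \emph{pure} if the $s$th blocks of $\xi$ and $\zeta$ both equal $\sigma_s\one$ for some $\sigma_s\in\{-1,1\}$. Ignore the edge terms for the moment. By (a), an impure $s$ loses at least $\omega_s^2$ in its diagonal block. By (b), block $(s,t)$ contributes zero unless $s$ and $t$ are both impure. Charge its contribution to $\min(s,t)$. An impure $s$ is charged at most $2NC\omega_s^2/R\le\omega_s^2/2$, so its net loss is at least $R^2/2>N^2$. The sum of the edge terms varies by at most $N^2$. Hence every index is pure in an optimal solution. The objective is then a constant minus the sum of $\sigma_s\sigma_t$ over the edges, so $\sigma$ is a maximum cut.

For rank three, let $\mu\ge4$ be an integer and take
\[
H=J_2,\qquad H^{st}=\mu(s-t)F,\qquad F=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Properties (a) and (b) are clear. The matrix $A'$ with blocks $\omega_s\omega_t(\mu(s-t)F+J_2)$ has rank at most three and has the same diagonal blocks as $Q$. In any other block, its entries have absolute value at least $(\mu-1)\omega_s\omega_t$ and differ from those of $Q$ by at most $2\omega_s\omega_t$. Thus $Q$ is a $\frac{\mu+1}{\mu-3}$-distortion of $\frac{\mu-3}{\mu-1}A'$. For fixed $\kappa>1$ choose a large constant $\mu$. For $\kappa=1+2^{-n}$, where $n=2N$, choose $\mu=2^{n+2}+3$. All numbers have polynomially many bits.

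For rank two, let $A$ have blocks $\omega_s\omega_tA^0$, and take
\[
A^0=\begin{pmatrix}1&2&-1\\-1&1&1\\-2&-1&2\end{pmatrix},\quad
H=\begin{pmatrix}8&8&-1\\-1&8&8\\-2&-1&8\end{pmatrix},\quad
H^{st}=\begin{pmatrix}6&2&-8\\-4&2&2\\-2&-4&6\end{pmatrix}.
\]
The middle row of $A^0$ is the sum of the other two, so $A$ has rank two. All entrywise ratios of $H$ and $H^{st}$ to $A^0$ lie in $[1,8]$, and the edge terms only lower a ratio $6$ by at most $1$. Property (b) is clear. The positive entries of $H$ form a path through all its rows and columns. An impure choice therefore loses $16$ on at least one of them and gains at most $10$ on the negative entries. This proves (a).
\end{proof}

\subsection{Cost matrix with small integer entries}

For an instance with integer $Q,A,c,d$, let $U$ be $m+n$ plus the largest absolute value of an entry. We use ETH in the following form, which follows from the sparsification lemma~\cite{ipz} and the transformation of~\cite{to}. There is $\delta>0$ such that satisfiability cannot be decided in time $O(2^{\delta N})$ for formulas with $N$ variables, at most three literals in each clause, and at most three occurrences of each variable.

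The next lemma builds a distortion of a rank $p$ matrix whose top eigenspace encodes any given linear system in about $p\kappa$ unknowns. For integers $p\ge2$ and $\kappa\ge1$, put
\[
r=\begin{cases}p&\mbox{if }\kappa<23,\\ \lfloor p/2\rfloor\lfloor(\kappa-3)/20\rfloor&\mbox{otherwise.}\end{cases}
\]
In both cases $r\ge p\kappa/129$.

\begin{lemma}\label{spec}
Let $B$ be an integer matrix with $r$ columns, and let $\mu$ be a positive integer at least as large as the spectral norm of $B^TB$. One can construct a positive integer $K$ and a symmetric integer matrix $G$ of order at most $4r$ such that:
\begin{enumerate}
\item[(i)] $G$ is a $\kappa$-distortion of an explicit integer matrix of rank at most $p$, and $K$ and the entries of $G$ are $O(\mu r)$;
\item[(ii)] every eigenvalue of $G$ other than $2K$ has absolute value less than $2K$;
\item[(iii)] the projection of $\ker(G-2KI)$ onto the first $r$ coordinates is $\ker B$.
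\end{enumerate}
\end{lemma}

\begin{proof}
If $\kappa<23$, take $K=\mu$ and $G=2KI-B^TB$, which itself has rank $p$. Otherwise write $r=ts$, where $t=\lfloor p/2\rfloor$ and $20s+3\le\kappa$. Let
\[
S=\begin{pmatrix}1&1&1&1\\1&1&1&1\\1&1&-1&-1\\1&1&-1&-1\end{pmatrix},\quad
T=\begin{pmatrix}1&0&1&0\\0&1&0&1\\1&0&0&-1\\0&1&-1&0\end{pmatrix},\quad
v=\begin{pmatrix}1\\-1\\1\\-1\end{pmatrix}.
\]
Put $R=\mu(tI_t+J_t)\otimes J_s$, $K=20\mu r$ and
\[
G=2S\otimes R+K\,T\otimes I_r-vv^T\otimes B^TB.
\]
The matrix $S\otimes R$ has rank $2t\le p$. Divide the three terms of $G$ entrywise by it. The first gives $2$. The second gives values in $[0,20s]$, because the non-zero entries of $T$ agree with $S$ and the diagonal entries of $R$ are $\mu(t+1)$. The third gives values in $[-1,1]$, because all entries of $R$ are at least $\mu$. This proves (i).

On $v\otimes\mathbb R^r$ the matrix $G$ acts as $2KI-4B^TB$, whose eigenvalues lie in $(0,2K]$. On $(1,-1,-1,1)^T\otimes\mathbb R^r$ it is zero. The orthogonal complement of these two spaces is spanned by the vectors $(a,a,b,b)^T\otimes z$. There $G$ acts as
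\[
\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes(4R+KI).
\]
Since $R$ has norm $2\mu r$, this matrix has norm $28\sqrt2\,\mu r<40\mu r=2K$. Statements (ii) and (iii) follow.
\end{proof}

\begin{theorem}\label{eth}
Assume ETH. There is an absolute constant $a>0$ such that, for all integers $p\ge2$ and $\kappa\ge1$ with $p\kappa$ sufficiently large, no algorithm solves the integer instances of BQP01$(p,\kappa)$ in time $O(U^{ap\kappa})$.
\end{theorem}

\begin{proof}
Let $k=\lfloor r/2\rfloor$. Constant factors in this proof may depend on $p$ and $\kappa$, but constants in exponents do not. Given a formula as above, split its variables into $k$ groups of size at most $\lceil N/k\rceil$ and its clauses into $k$ groups of size at most $\lceil3N/k\rceil$. Let $N_{st}$ count the variables of group $s$ that occur in clause group $t$. Then
\[
\sum_tN_{st}\le3\lceil N/k\rceil,\qquad \sum_sN_{st}\le3\lceil3N/k\rceil.
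\]
By Bertrand's postulate there are distinct primes $\pi_{st}$ with $2^{N_{st}}\le\pi_{st}\le2^{N_{st}+k^2}$.

Encode an assignment to group $s$ by the integer $0\le z_s<\prod_t\pi_{st}$ whose residue modulo $\pi_{st}$ lists in binary the values of these $N_{st}$ variables. Let $D_s$ be the set of such codes. Choose $0\le e_{st}<\prod_{s'}\pi_{s't}$ congruent to $1$ modulo $\pi_{st}$ and to $0$ modulo $\pi_{s't}$ for $s'\ne s$. Consider the equations
\begin{equation}\label{crt}
z_{k+t}=\sum_{s=1}^ke_{st}z_s,\qquad t=1,\dots,k.
\end{equation}
All coefficients, codes and resulting values are bounded by an integer $V=O(2^{12N/k})$. Since $z_{k+t}\equiv z_s\pmod{\pi_{st}}$, the number $z_{k+t}$ determines every variable occurring in clause group $t$. Let $D_{k+t}$ consist of the integers in $[0,V]$ whose residues describe an assignment satisfying that group. If $r$ is odd, add an unused unknown with $D_r=\{0\}$. Write (\ref{crt}) as $Bz=0$. The formula is satisfiable if and only if this system has a solution in $D_1\times\dots\times D_r$.

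Apply Lemma~\ref{spec} with $\mu=2k^2V^2$, and maximize
\begin{equation}\label{phi}
\xi^TG\zeta-K\xi^T\xi-K\zeta^T\zeta-\#\{s\le r:\xi_s\notin D_s\}
\end{equation}
over integer vectors with entries in $[-V,V]$. By (ii), the first three terms have a non-positive sum, which is zero exactly when $\xi=\zeta\in\ker(G-2KI)$. This kernel consists of the vectors $z$ (if $\kappa<23$) or $v\otimes z$ (otherwise) with $Bz=0$. Hence the maximum is zero if and only if the formula is satisfiable.

The separable terms of (\ref{phi}) have second differences at most $-2K+2\le0$. Remark~\ref{int} therefore gives an integer instance of BQP01$(p,\kappa)$ with $U=O(V^3)$, which can be written down in time $V^{O(1)}$. The supposed algorithm would decide satisfiability in time $O(2^{(36ap\kappa+O(1))N/k})$. Since $k\ge p\kappa/387$, this contradicts ETH when $a$ is small and $p\kappa$ is large.
\end{proof}

\section{Pseudo-polynomially solvable cases}

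We now show that Theorem~\ref{np} cannot be strengthened to strong NP-hardness unless P${}={}$NP, and that Theorem~\ref{eth} has nearly the right dependence on $\kappa$. We may assume that $\kappa$ is an integer, that $A$ has rank exactly $p\ge1$, and that $A$ has no zero row, since the variable of a zero row can be set directly.

Fix an optimal 0-1 solution $(x^*,y^*)$. A \emph{node} is a triple $(X,Y,\Delta)$ with polytopes $X\subseteq[0,1]^m$, $Y\subseteq[0,1]^n$ and a number $\Delta>0$. It is \emph{good} if
\[
(x^*,y^*)\in X\times Y\qquad\mbox{and}\qquad f\ge f^*-\Delta\ \mbox{ on } X\times Y.
\]
We shall give each node a list of children with parameter $\Delta/2$, so that a good node has a good child. The length of the list will be bounded in terms of $p$ and $\kappa$ alone. The algorithm never needs to know which nodes are good.

\subsection{Row and column weights}

For non-negative vectors $x,y$, put $[x,y]=\max\{\xi^TQ\zeta:|\xi|\le x,\ |\zeta|\le y\}$. We use the following fact twice. A compact set of vectors contains a basis of its span in which every member of the set has coordinates in $[-1,1]$. Indeed, by Cramer's rule, a basis of maximum volume has this property.

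\begin{lemma}\label{fac}
For every positive $\nu\in\mathbb R^n$ there are a positive $\rho\in\mathbb R^m$ and vectors $u_i,w_j\in[-1,1]^p$ such that $a_{ij}=\rho_i\nu_j\ip{u_i}{w_j}$, $|\ip{u_i}{w_j}|\le1$, and $\rho^Tx\le p$ whenever $x\ge0$ and $x^T|A|\le\nu^T$. Moreover, for all $x,y\ge0$,
\begin{equation}\label{energy}
\sum_{i,j}x_iy_jq_{ij}\ip{u_i}{w_j}\le p\,[x,y],
\end{equation}
and every term on the left is non-negative.
\end{lemma}

\begin{proof}
Choose a maximum volume basis among the vectors $A_j/\nu_j$; there are at most $n^p$ candidates. Let $w_j$ be the coordinate vector of $A_j/\nu_j$. Write row $i$ of the $m\times p$ basis matrix as $\rho_iu_i^T$ with $\|u_i\|_1=1$. Then $\rho^Tx$ is the sum of $x^T|A_j|/\nu_j$ over the $p$ basic columns, which gives the stated bound. Expanding the inner product writes the left side of (\ref{energy}) as a sum of $p$ expressions $\xi^TQ\zeta$ with $|\xi|\le x$ and $|\zeta|\le y$. Finally, $q_{ij}$ has the sign of $\ip{u_i}{w_j}$.
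\end{proof}

\begin{lemma}\label{mid}
If $(X,Y,\Delta)$ is good, then for all $x,x'\in X$ and $y,y'\in Y$,
\[
[\,|x-x'|,|y-y'|\,]\le4\Delta\qquad\mbox{and}\qquad|x-x'|^T|A|\,|y-y'|\le4p^2\Delta.
\]
\end{lemma}

\begin{proof}
Let $(\hat x,\hat y)$ be the midpoint of $(x,y)$ and $(x',y')$. If $|\xi|\le|x-x'|$ and $|\zeta|\le|y-y'|$, the two points $(\hat x,\hat y)\pm(\xi,\zeta)/2$ lie in the unit cube. Their average value is $f(\hat x,\hat y)+\xi^TQ\zeta/4$, and this is at most $f^*$. The first inequality follows.

For the second, it is enough to show that
\begin{equation}\label{mass}
x^T|A|y\le p^2[x,y]\qquad\mbox{for all } x,y\ge0.
\end{equation}
Apply Lemma~\ref{fac} with $\nu^T=x^T|A|+\tau\one^T$, where $\tau>0$. We have $\rho_i\nu_j\ip{u_i}{w_j}^2\le q_{ij}\ip{u_i}{w_j}$. The Cauchy--Schwarz inequality and (\ref{energy}) give
\[
(x^T|A|y)^2\le(\rho^Tx)(\nu^Ty)\sum_{i,j}x_iy_j\rho_i\nu_j\ip{u_i}{w_j}^2\le p^2(\nu^Ty)[x,y].
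\]
Letting $\tau\to0$ proves (\ref{mass}).
\end{proof}

When processing a node, we multiply $Q,A,c,d,\Delta$ by a common positive number so that
\[
\Delta=1/(68p^4).
\]
Choose any $(\bar x,\bar y)\in X\times Y$, and let $(x^0,y^0)$ be a nearest 0-1 point. On the unit cube, $|x-x^0|$ is an affine function of $x$. We can therefore compute
\[
\nu_j^0=\max_{x\in X}|x-x^0|^T|A_j|
\]
by linear programming. Let $\nu_j$ be the smallest positive multiple of $\Delta/n$ with $\nu_j\ge\nu_j^0$. Apply Lemma~\ref{fac} to $\nu$, and define the \emph{weights} $\alpha=\rho/(2p)$ and $\beta=2p\nu$. Then
\begin{equation}\label{ab}
a_{ij}=\alpha_i\beta_j\ip{u_i}{w_j},\qquad|q_{ij}|\le\kappa\alpha_i\beta_j.
\end{equation}

\begin{lemma}\label{diam}
At a good node, $\alpha^T|x-x^0|\le1/2$ on $X$ and $\beta^T|y-y^0|\le1/2$ on $Y$. Hence $\alpha^T|x-x'|\le1$ and $\beta^T|y-y'|\le1$ for all $x,x'\in X$ and $y,y'\in Y$.
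\end{lemma}

\begin{proof}
The bound for $\alpha$ follows from Lemma~\ref{fac}. Since $x^*$ is a 0-1 point, $|x-x^0|\le|x-\bar x|+|\bar x-x^*|$, and similarly for $y$. Lemma~\ref{mid} gives $|x-x^0|^T|A|\,|y-y^0|\le16p^2\Delta$ on $X\times Y$.

Consider the compact set of all vectors $\xi^TA$ with $|\xi|\le|x-x^0|$ for some $x\in X$. The largest absolute value of a $j$th entry in this set is $\nu_j^0$. A maximum volume basis $k^1,\dots,k^{p'}$ of the set has $p'\le p$ and satisfies $\nu_j^0\le\sum_l|k^l_j|$. For $y\in Y$ it follows that
\[
\nu^T|y-y^0|\le16p^3\Delta+\Delta\le17p^3\Delta=1/(4p).\qedhere
\]
\end{proof}

\subsection{Variables that interact}

Lemma~\ref{diam} bounds the weighted diameters of $X$ and $Y$. The total weights $\sum\alpha_i$ and $\sum\beta_j$ may still be huge, and the distortion can hide arbitrary structure among so many variables. We next show that, after a bounded amount of branching, only variables of bounded total weight interact appreciably. Put
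\[
\eta=\frac{\Delta}{500},\qquad\varepsilon=\frac{\eta}{14\kappa^2},\qquad K=\Big(\frac{4p}{\varepsilon}\Big)^p,\qquad M=\frac{8\kappa K}{\varepsilon^2}.
\]
Divide $[-1,1]^p$ into $K$ closed cubical \emph{cells} of side $\varepsilon/(2p)$. If $w$ and $w'$ lie in one cell, then $|\ip{u}{w-w'}|\le\varepsilon/2$ for all $u\in[-1,1]^p$.

For each ordered pair of cells, restrict $X$ and $Y$ by requiring that
\begin{equation}\label{cell}
\sum_i\alpha_i(x_i-x_i^0)u_i\qquad\mbox{and}\qquad\sum_j\beta_j(y_j-y_j^0)w_j
\end{equation}
lie in the first and the second cell, respectively. By Lemma~\ref{diam}, at a good node some pair retains $(x^*,y^*)$. We call it a \emph{correct} pair.

The \emph{gain} of row $i$ is $g_i(y)=c_i+(Qy)_i$, and the gain of column $j$ is $d_j+x^TQ_j$. If the gain of a row is positive throughout the current $Y$, fix its variable at $1$. If it is negative throughout, fix the variable at $0$. Treat the columns likewise, and repeat until no new variable can be fixed. Since $(x^*,y^*)$ is optimal, these steps never remove it. Denote the resulting polytopes by $X_1$ and $Y_1$.

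A row or column whose variable was not fixed in this process is \emph{open}. By convexity, the gain of an open row vanishes somewhere on $Y_1$, and the gain of an open column vanishes somewhere on $X_1$. An open column $j$ is \emph{quiet} if
\[
|x-x'|^T|A_j|\le\eta\beta_j/\kappa\qquad\mbox{for all } x,x'\in X_1,
\]
and \emph{loud} otherwise. Quiet and loud rows are defined symmetrically.

\begin{lemma}\label{loud}
For a good node and a correct pair of cells, the loud columns have total weight at most $M$, and so do the loud rows.
\end{lemma}

\begin{proof}
We treat the columns; the argument for the rows is symmetric. For this proof only, complement variables so that $x^*=0$ and $y^*=0$, and negate the corresponding $u_i$ and $w_j$. This preserves (\ref{ab}), the weighted diameters, the vectors $\sum_i\alpha_i(x_i-x_i')u_i$, and the sets of open and quiet indices. We now have $\alpha^Tx\le1$ on $X_1$, $\beta^Ty\le1$ on $Y_1$, and
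\begin{equation}\label{opt}
x^TQy+cx+dy\le0\qquad\mbox{on the whole unit cube.}
\end{equation}
For each open column $j$, choose $x^j\in X_1$ with $d_j=-(x^j)^TQ_j$. By (\ref{ab}), $|d_j|\le\kappa\beta_j$. In the same way, $|c_i|\le\kappa\alpha_i$ for each open row $i$.

Let $C$ be the set of open columns whose vectors $w_j$ lie in a given cell, and suppose that its total weight $\beta(C)$ is at least $8\kappa/\varepsilon^2$. As there are $K$ cells, it suffices to prove that every column in $C$ is quiet.

Fix $w$ in the cell. Split the open rows into $I^+$, $I^-$ and $I^0$ according as $\ip{u_i}{w}\ge\varepsilon$, $\ip{u_i}{w}\le-\varepsilon$, or neither. All other rows have $x_i=0$ on $X_1$. For $j\in C$ and $i\in I^+\cup I^-$, the entry $q_{ij}$ has the sign of $\ip{u_i}{w}$, and $|q_{ij}|\ge\alpha_i\beta_j|\ip{u_i}{w}|/2$. For $i\in I^0$ we have $|q_{ij}|\le3\kappa\varepsilon\alpha_i\beta_j/2$.

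Let $\chi$ be the incidence vector of $I^+$. Applying (\ref{opt}) to $\chi$ and the incidence vector of $C$ gives
\begin{equation}\label{move}
\sum_{j\in C}(\chi^TQ_j+d_j)\le\kappa\,\alpha(I^+).
\end{equation}
The left side is at least $\frac\varepsilon2\alpha(I^+)\beta(C)-\kappa\beta(C)$, and the right side is at most $\frac\varepsilon4\alpha(I^+)\beta(C)$. Hence $\alpha(I^+)\le4\kappa/\varepsilon$.

Now measure the distance from $\chi$ by
\[
D(x)=\sum_{i\in I^+\cup I^-}\alpha_i\,|\ip{u_i}{w}|\,|\chi_i-x_i|=\sum_{i\in I^+\cup I^-}\alpha_i\ip{u_i}{w}(\chi_i-x_i).
\]
For $j\in C$, the bounds on the entries give
\[
\chi^TQ_j+d_j=(\chi-x^j)^TQ_j\ge\beta_j\big(D(x^j)-3\kappa\varepsilon\big)/2.
\]
Substituting in (\ref{move}), we find some $j\in C$ with
\[
D(x^j)\le3\kappa\varepsilon+\frac{8\kappa^2}{\varepsilon\beta(C)}\le4\kappa\varepsilon.
\]
For $x,x'\in X_1$, restriction (\ref{cell}) gives $|\sum_i\alpha_i\ip{u_i}{w}(x_i-x_i')|\le\varepsilon/2$. The rows in $I^0$ contribute at most $\varepsilon$ in absolute value to this sum. Thus $|D(x)-D(x')|\le3\varepsilon/2$, and $D\le6\kappa\varepsilon$ throughout $X_1$. Finally, for every $j\in C$,
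\[
\frac{|x-x'|^T|A_j|}{\beta_j}\le\frac\varepsilon2+\sum_i\alpha_i|\ip{u_i}{w}|\,|x_i-x_i'|\le\frac{3\varepsilon}2+D(x)+D(x')\le14\kappa\varepsilon=\frac\eta\kappa.\qedhere
\]
\end{proof}

\subsection{A short list of gain vectors}

For $h\in\mathbb R^m$ define the seminorm $\|h\|=\max\{h^T(x-x'):x,x'\in X_1\}$. It is the sum of the values of two linear programs over $X_1$. By duality, a condition $\|h\|\le\tau$ can be written as a linear system in $h$ and two sets of dual variables. Put
\[
b=\Big\lceil\frac{4002\,p\kappa}{\eta}\,\ln\frac{16\kappa M}{\eta}\Big\rceil.
\]
Choose any $\tilde y\in Y_1$. Let $\Gamma$ be the set of vectors $g(\tilde y)+\frac1b(h^1+\dots+h^b)$ in which each $h^l$ is zero or equals $\pm Q_j/\beta_j$ for some $j$. It has at most $(2n+1)^b$ members. Using linear programming, retain those within distance $7\eta$ of some $g(y)$ with $y\in Y_1$. Among the retained vectors, greedily select a maximal set $\Gamma_0$ with pairwise distances greater than $28\eta$.

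\begin{lemma}\label{net}
For a good node and a correct pair of cells, $|\Gamma_0|\le2(2M+1)^b$, and some member of $\Gamma_0$ is within distance $35\eta$ of $g(y^*)$.
\end{lemma}

\begin{proof}
Fix $y\in Y_1$ and put $z=y-\tilde y$, so that $\beta^T|z|\le1$. Let $z'$ agree with $z$ on the loud columns and be zero elsewhere. Since $z$ vanishes on the fixed columns, the definition of a quiet column gives $\|Qz-Qz'\|\le\eta$.

Draw $h^1,\dots,h^b$ independently. In each draw, pick a loud column $j$ with probability $\beta_j|z_j|$ and take $\operatorname{sign}(z_j)Q_j/\beta_j$; with the remaining probability take zero. The average $\bar h$ has mean $Qz'$. We claim that the error $e=\bar h-Qz'$ satisfies $\|e\|\le6\eta$ with probability at least $1/2$. The Chernoff and Bernstein inequalities used below can be found in~\cite{blm}.

\emph{Quiet rows.} For a quiet row $i$, consider the variable $|\ip{u_i}{w_j}|$, where $j$ is the column drawn, with value zero if none is drawn. It lies in $[0,1]$ and has mean at most $\eta/\kappa$. By Chernoff's inequality, its average over the $b$ draws exceeds $2\eta/\kappa$ with probability at most $\exp(-b\eta/(3\kappa))\le1/(4K)$. Apply this to one quiet row from each cell that contains the vector $u_i$ of a quiet row. With probability at least $3/4$, all quiet rows then satisfy
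\[
|\bar h_i|\le\kappa\alpha_i(2\eta/\kappa+\varepsilon/2)\le3\eta\alpha_i.
\]
They also satisfy $|(Qz')_i|\le\eta\alpha_i$, and hence $|e_i|\le4\eta\alpha_i$.

\emph{Loud rows.} The variable $h^l_i/\alpha_i$ has absolute value at most $\kappa$ and second moment at most
\[
v_i=\sum_j|z_j|\frac{q_{ij}^2}{\alpha_i^2\beta_j}\le\frac{\kappa}{\alpha_i}\sum_j|z_j|\,q_{ij}\ip{u_i}{w_j}.
\]
By (\ref{energy}) and Lemma~\ref{mid}, for all $x,x'\in X_1$,
\begin{equation}\label{var}
\sum_i|x_i-x_i'|\,\alpha_iv_i\le4p\kappa\Delta=2000\,p\kappa\eta.
\end{equation}
Put $\tau_i=\eta+v_i/(2000p\kappa)$, and say that a loud row \emph{fails} if $|e_i|>\tau_i\alpha_i$. By Bernstein's inequality, this has probability at most
\[
2\exp\Big(-\frac{b\tau_i^2}{2v_i+4\kappa\tau_i/3}\Big)\le2\exp\Big(-\frac{b\eta}{4002\,p\kappa}\Big)\le\frac{\eta}{8\kappa M}.
\]
We always have $|e_i|\le2\kappa\alpha_i$. By Lemma~\ref{loud}, the sum of $|e_i|$ over the failing rows has mean at most $\eta/4$. It is therefore at most $\eta$ with probability at least $3/4$.

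When both events occur, (\ref{var}) gives
\[
e^T(x-x')\le4\eta\,\alpha^T|x-x'|+\eta+\eta\le6\eta
\]
for all $x,x'\in X_1$. This proves the claim. So with probability at least $1/2$, the vector $g(\tilde y)+\bar h\in\Gamma$ lies within $7\eta$ of $g(y)$. Taking $y=y^*$ and using the maximality of $\Gamma_0$ proves the second assertion.

For the first assertion, use a reference distribution that does not depend on $y$. In each draw, give each signed loud column probability $\beta_j/(2M+1)$. By Lemma~\ref{loud}, this leaves probability at least $1/(2M+1)$ for zero. Every outcome of a draw is at least $1/(2M+1)$ times as likely as under the distribution belonging to any $y$. Hence, for every $y\in Y_1$, the ball of radius $7\eta$ about $g(y)$ contains $g(\tilde y)+\bar h$ with reference probability at least $\frac12(2M+1)^{-b}$. The balls of radius $14\eta$ about the members of $\Gamma_0$ are disjoint, and each contains such a ball. The bound on $|\Gamma_0|$ follows.
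\end{proof}

\subsection{The algorithm}

The children of a node $(X,Y,\Delta)$ are generated as follows. A branch is abandoned whenever a polytope becomes empty.

\begin{description}
\item[Step 1:] Scale the data and compute $x^0,y^0,\alpha,\beta$ and the vectors $u_i,w_j$.
\item[Step 2:] For each pair of cells, compute $X_1$, $Y_1$ and $\Gamma_0$. Abandon the pair if $|\Gamma_0|>2(2M+1)^b$.
\item[Step 3:] For each member of $\Gamma_0$, round its entries to multiples of $\eta/m$ to obtain $\hat g$, and put
\begin{align*}
Y_2&=\{y\in Y_1:\|g(y)-\hat g\|\le36\eta\},\\
X'&=\{x\in X_1:\hat g^Tx\ge\max\nolimits_{x'\in X_1}\hat g^Tx'-36\eta\}.
\end{align*}
\item[Step 4:] Choose any $\tilde x\in X'$, put
\[
Y'=\{y\in Y_2:f(\tilde x,y)\ge\max\nolimits_{y'\in Y_2}f(\tilde x,y')-73\eta\},
\]
and output the child $(X',Y',\Delta/2)$.
\end{description}

To keep the numbers short, we store the new inequalities defining $X'$ and $Y'$ in rounded form. After moving constants to the right, round the coefficients up and the right side down to multiples of $\eta/(m+n+1)$. This removes no point and loosens each inequality by at most $\eta$ on the unit cube.

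\begin{lemma}\label{child}
A good node has a good child.
\end{lemma}

\begin{proof}
Take a correct pair of cells. By Lemma~\ref{net}, some rounded vector has $\|\hat g-g(y^*)\|\le36\eta$. For this vector, $y^*\in Y_2$. Also $x^*\in X'$, because $x^*$ maximizes $g(y^*)^Tx$ over the unit cube. For $x,x'\in X'$ and $y\in Y_2$,
\begin{equation}\label{flat}
|f(x,y)-f(x',y)|\le|\hat g^T(x-x')|+36\eta\le73\eta.
\end{equation}
In particular $f(\tilde x,y^*)\ge f^*-73\eta$, so $y^*\in Y'$. Every $y\in Y'$ has $f(\tilde x,y)\ge f^*-147\eta$. Using (\ref{flat}) again, we get $f\ge f^*-220\eta\ge f^*-\Delta/2$ on $X'\times Y'$.
\end{proof}

Recall that $L$ is the input length and $W$ is the ratio of the largest to the smallest non-zero $|q_{ij}|$.

\begin{theorem}\label{alg}
Let $E=p^7\kappa\log^2(2p\kappa)$. With $A$ given, BQP01$(p,\kappa)$ can be solved exactly by a deterministic algorithm in time $(2mnW)^{O(E)}L^{O(1)}$. For $0<\gamma<1$, a solution of value at least $f^*-\gamma\sum_{i,j}|q_{ij}|$ can be found in time $(2mn/\gamma)^{O(E)}L^{O(1)}$.
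\end{theorem}

\begin{proof}
In this proof $\Delta$ is measured in the units of the input. Let $Z=\sum_{i,j}|q_{ij}|$. If $|c_i|>\sum_j|q_{ij}|$, then the sign of $c_i$ determines $x_i^*$, and the same holds for columns. Fix these variables. On the resulting faces of the two cubes, $f$ varies by at most $3Z$. These faces, with $\Delta=3Z$, form a good root. By Lemma~\ref{child}, there is a good node with $\Delta=3Z/2^t$ at every depth $t$.

For the exact algorithm, stop when $4\Delta$ is less than the smallest non-zero $|q_{ij}|$. This happens at depth $O(\log(2mnW))$. At each leaf, compute the range of every variable. At a good leaf, a range other than $[0,1]$ contains exactly one of $0$ and $1$, and this is the value of that variable in $(x^*,y^*)$. Fix all such variables, discarding the leaf if some range contains neither value. If $x_i$ and $y_j$ both have range $[0,1]$ at a good leaf, Lemma~\ref{mid} gives $|q_{ij}|\le4\Delta$, so $q_{ij}=0$. The remaining objective is therefore linear. Maximize it at every leaf where it is linear, and return the best solution found.

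For the approximate algorithm, stop when $\Delta\le\gamma Z$. Round an arbitrary point of each leaf to a 0-1 point that is no worse, and return the best of these.

It remains to bound the running time. We have $1/\eta=O(p^4)$, $\log M=O(p\log(2p\kappa))$ and $b=O(p^6\kappa\log(2p\kappa))$. Each node has at most $2K^2(2M+1)^b=2^{O(E)}$ children, so there are $2^{O(Et)}$ nodes up to depth $t$. Processing a node takes $(2mn)^{O(E)}$ linear programs and determinant computations.

We store each polytope as the projection of a linear system. Passing to a child multiplies the total number of variables and constraints by at most an absolute constant, the dual variables for $Y_2$ included. At depth $t$ there are thus $2^{O(t)}(m+n)$ of them. Apart from copies of old coefficients, every stored number is computed from the scaled input, the constants above, the 0-1 vectors $x^0,y^0$ and the rounded vector $\nu$, or is itself rounded. All stored numbers therefore have length polynomial in $L$, $p$, $\kappa$ and $t$. Substituting the two depths gives the stated bounds.
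\end{proof}

\begin{remark}
By (\ref{mass}), $\sum_{i,j}|q_{ij}|\le\kappa p^2[\one,\one]$, and $[\one,\one]$ is the optimal value of the cut version. For fixed $p$ and $\kappa$, with $A$ given, Theorem~\ref{alg} thus yields a fully polynomial time approximation scheme for the cut version, which is the form proved NP-hard in Theorem~\ref{np}.
\end{remark}

\section{Conclusion}

Unless P${}={}$NP, the polynomial bound of~\cite{psk} for a fixed rank $p\ge3$ does not extend to any distortion $\kappa>1$. A pseudo-polynomial bound holds for every fixed rank and distortion, provided that the undistorted matrix is given. For fixed $p\ge2$, the best exponent of such a bound is $O(\kappa\log^2\kappa)$ and, under ETH, $\Omega(\kappa)$.

Three questions remain open. We have not decided whether BQP01$(2,\kappa)$ is polynomially solvable or weakly NP-hard for $1<\kappa<8$. Our upper and lower bounds on the exponent differ by a polynomial factor in $p$. Finally, both lower bounds hold when $A$ is supplied, but we do not know whether the running time of Theorem~\ref{alg} can be achieved without it.

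\end{document}
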